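# On the Complexity of Predicting Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt, Fischer, and Harrenstein showed that fictitious play can run for exponentially many rounds before it first uses an equilibrium action. Their slow runs consist of a few long blocks of repeated play, which an observer can skip by elementary arithmetic. We ask whether such a shortcut exists in every class of games where fictitious play converges, and show that it does not. In two-player common payoff games, it is undecidable to which of two given equilibria fictitious play converges, even if all payoffs lie in $\{0,\dots,25\}$ and no ties occur. No computable function bounds the number of rounds until it settles on a strict equilibrium. In the same games, the alternating variant of fictitious play settles within a constant number of rounds. We further show that deciding whether an equilibrium action is played by a given round is PSPACE-complete in games solvable by iterated strict dominance, even for common payoff games and for symmetric constant-sum games.

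## 1 Introduction

The concept of Nash equilibrium does not say which of several equilibria players will adopt, or when. A model of learning promises to supply this information: given the game and the opening moves, it determines all further play. The model is useful for prediction, however, only if its consequences can be worked out.

The classical such model is *fictitious play (FP)*, due to Brown [10], in which each player keeps choosing an action that would have done best against the opponent's entire past play. The empirical frequencies approach the set of equilibria in constant-sum games [25], common payoff games [19], and games solvable by iterated strict dominance [21]. A similar result holds for non-degenerate $2\times n$ games [7].

Brandt, Fischer, and Harrenstein [9] proved that in each of these classes the *waiting time*, the number of rounds until some equilibrium action is played, can be exponential. Their examples are slow, but they are easy to predict. In two of them a single action profile is repeated until one linear function overtakes another, and the third consists of blocks that double in length. Players who deliberate by FP would not have to sit through these rounds, since they could calculate the outcome. This raises a question that appears not to have been studied: *in games where FP converges, can the wait always be skipped?*

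We answer this question for each of the four classes. Our main result is that FP in common payoff games can carry out arbitrary computations, so that no algorithm determines its limit. This may be unexpected, because FP converges in these games by ascending a bounded potential. Dominance-solvable games have only one equilibrium, so the limit is easy to find, but we show that computing the waiting time is PSPACE-hard, also in the constant-sum case. In non-degenerate $2\times n$ games the waiting time can be computed in polynomial time.

It is remarked in [9] that the lower bounds given there also hold when the players update in turn. For prediction in common payoff games, the order of updates turns out to make the difference between polynomial time and undecidability.

## 2 Related Work

The closest results are lower bounds on the speed of FP. For two-player common payoff games, Panageas et al. [23] gave a bound that is factorial in the number of actions and independent of tie-breaking. Anagnostides et al. [4] obtained a bound for many-player games that is doubly exponential in the number of players. Both papers concern the time until *some* approximate equilibrium is reached. Our Corollary 1 concerns the time until FP arrives at its own limit, and rules out every computable bound. In contrast, continuous-time FP generically converges at an exponential rate in potential games [26].

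For constant-sum games, slow convergence was established by Daskalakis and Pan [11] using adversarial ties, and without ties by Wang [27] and Abernethy et al. [1]. The last two papers use a first action to set up initial scores, and build on cycles of Rock-Paper-Scissors (see also [16]). We use both devices. Moon [20] showed that FP in constant-sum games need not converge to a single point.

Predicting an algorithm can be harder than solving the problem it was designed for. This is known, in the form of PSPACE-completeness, for local search [24] and for the Simplex method [2, 12]. Neural networks with symmetric weights can likewise simulate space-bounded computations [22]. All of these systems have finitely many states. Among learning dynamics, Andrade et al. [5] proved that the replicator dynamics on unrestricted matrix games is Turing complete, and Hirota [14] obtained noncomputable basin probabilities for it. The idea of computing by letting the most extreme of several counters select the next additive update appears in the Waterfall Model [3], which has no symmetry constraint. We know of no earlier undecidability result for FP in common payoff games, and of no hardness result for the waiting time.

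## 3 Preliminaries

A *two-player game* is a pair $(P,Q)$ of $m\times n$ payoff matrices, which we take to be integral and encoded in binary. It is a *common payoff game* if $Q=P$, and *symmetric* if $Q=P^\top$. Thus a symmetric matrix $P$ describes a symmetric common payoff game, and a skew-symmetric one describes a *symmetric constant-sum game*. A game is *dominance-solvable* if iterated removal of strictly dominated actions leaves a single profile, which is then the only Nash equilibrium. An *equilibrium action* is one that has positive probability in some Nash equilibrium. We write $\chi_i$ for a unit vector and $[x]_+$ for $\max(x,0)$.

Let $x^k$ and $y^k$ count how often the two players have used each action in the first $k$ rounds. The entries of $Py^k$ and $x^kQ$ are the *scores* of their actions. A *learning sequence* starts with a given profile. In every later round, each player chooses an action of maximal score, breaking ties in favor of the lowest index. The sequence is *tie-free* if all these maxima are unique, and it *converges* if $(x^k/k,y^k/k)$ does. Its *waiting time* is the first round in which some player uses an equilibrium action. In *alternating* FP, the column player responds in round $k+1$ to $x^{k+1}$ instead of $x^k$.

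Given a square matrix $A$ and a vector $z$ of initial scores, the *greedy sequence* of $(A,z)$ repeatedly selects an index $e$ of maximal score and adds column $e$ of $A$ to the scores. If the players of a symmetric game start with the same action $s$, then both follow the greedy sequence of $(P,P\chi_s)$ from round 2 on.

A *counter machine* is a map $\delta:\{0,1\}^d\to\{-1,0,1\}^d\cup\{\text{halt}\}$. In configuration $q\in\mathbb N^d$ it halts or moves to $q+\delta(\operatorname{sgn}q)$, and it never decrements an empty counter. Minsky's machines take this form if every control state except the initial one is recorded in a counter of its own. Halting is therefore undecidable, both for a given machine started from $0$ and for a certain fixed machine started from a given configuration [17].

We assume throughout that the counters are $o(k)$ after $k$ steps. This loses no generality. Add two counters to a Minsky machine, and before each original instruction increment the first, move its contents to the second, and move them back. After $k$ steps, all counters are then $O(\sqrt k)$.

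## 4 Results

We first consider the limit of FP, then its waiting time, and finally two cases in which prediction is easy.

### 4.1 Common Payoff Games

**Theorem 1.** *From a counter machine and an initial configuration one can compute a symmetric common payoff game with actions $s$ and $h$ such that $(h,h)$ is a strict equilibrium, the learning sequence starting with $(s,s)$ is tie-free, and the following holds.*

1. *If the machine halts, both players play $h$ from some round on.*
2. *Otherwise $h$ is never played, and the sequence converges to an equilibrium in which both players randomize uniformly over four designated actions.*

*Only the row and column of $s$ depend on the initial configuration. If this configuration is $0$, all payoffs lie in $\{0,\dots,25\}$.*

The difficulty lies in the symmetry of the payoff matrix. If a counter is stored in the score of an action, then playing that action changes the scores of the actions that modify the counter, and these side effects accumulate. We first describe a kind of program whose side effects can be written down exactly, and then arrange for them to cancel.

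A *flowchart* is a finite directed graph without self-loops, together with a start vertex $v_0$ and a vector $\rho$ of integer *registers* with initial value $\rho^0$. Every vertex is of one of three kinds.

- A *sink* has no outgoing edge.
- A *transfer vertex* has one outgoing edge, labeled $i\to j$, which moves one unit from register $i$ to register $j$. We allow $i=j$.
- A *branch vertex* for register $i$ has two outgoing edges. The *zero edge* is taken if $\rho_i=0$, and it adds one unit to register $i$. Otherwise the *nonzero edge* is taken, which changes nothing.

At any point of the run, let $N_i$ be the number of times a zero edge for register $i$ has been taken. For an integer $\Delta\ge1$, call the run *$\Delta$-balanced* as long as $|N_i-N_j|\le\Delta$ for all $i,j$ and every register that has a branch vertex is nonnegative.

For an edge $e$ from $v$ to $v'$, let $\partial_e=\chi_{v'}-\chi_v$, and define $\tau_e$, $\zeta_e$, and $b_e$ by Table 1. With $K=4\Delta+1$, put

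$$
\begin{aligned}
A_{ef}&=-K\,\partial_e\cdot\partial_f-2\,(\zeta_e\cdot\tau_f+\tau_e\cdot\zeta_f+\zeta_e\cdot\zeta_f),\\
z_e&=-K\,\partial_e\cdot\chi_{v_0}-2\,\zeta_e\cdot\rho^0-b_e .
\end{aligned}\tag{1}
$$

The matrix $A$ is indexed by the edges and is symmetric.

| Edge $e$ | $\tau_e$ | $\zeta_e$ | $b_e$ | Weight |
|---|---|---|---|---|
| transfer $i\to j$ | $\chi_j-\chi_i$ | $0$ | $0$ | $2(N_i-N_j)$ |
| zero edge for $i$ | $0$ | $\chi_i$ | $0$ | $-2\rho_i$ |
| nonzero edge | $0$ | $0$ | $1$ | $-1$ |

**Table 1.** The edges of a flowchart. The weight of $e$ is $-2\zeta_e\cdot\rho-2\tau_e\cdot N-b_e$.

**Lemma 1.** *As long as the run is $\Delta$-balanced, the greedy sequence of $(A,z)$ follows its edges without ties. Every edge that does not leave the current vertex has score at most $2\Delta$, and the next edge of the run, if there is one, has score at least $2\Delta+1$.*

*Proof.* Suppose the two sequences have agreed so far, edge $f$ has been taken $n_f$ times, and the current vertex is $v$. Then

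$$\chi_{v_0}+\sum_f n_f\partial_f=\chi_v,\qquad \rho^0+\sum_f n_f(\tau_f+\zeta_f)=\rho,\qquad \sum_f n_f\zeta_f=N .$$

By (1), the score of $e$ is its weight plus $-K\partial_e\cdot\chi_v$. The latter term equals $K$ if $e$ leaves $v$, and is at most $0$ otherwise. All weights are at most $2\Delta$, which gives the upper bound.

If $v$ is a transfer vertex, its outgoing edge has score at least $K-2\Delta=2\Delta+1$. If $v$ is a branch vertex for $i$, its zero edge has score $K-2\rho_i$, and its nonzero edge has score $K-1\ge2\Delta+1$. The first is strictly larger if $\rho_i=0$, and strictly smaller otherwise. □

*Proof of Theorem 1.* We simulate the machine by a flowchart whose run is always 1-balanced. Its registers are $0,0',1,1',\dots,d,d'$. Registers $1,\dots,d$ hold the counters, and the others are initially empty. Register $0$ serves as a reservoir of units.

The subroutine $\mathrm{move}(i,j)$ has two branch vertices $\beta_0,\beta_1$ for register $i$. It is entered at $\beta_0$ and has two exits, numbered $0$ and $1$. For $\kappa\in\{0,1\}$,

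- the nonzero edge of $\beta_\kappa$ is followed by a transfer $i\to j$ that leads to $\beta_1$, and
- the zero edge of $\beta_\kappa$ is followed by a transfer $i\to0$ that leads to exit $\kappa$.

The subroutine moves the contents of register $i$ to register $j$ and then adds one new unit to the reservoir. It takes exactly one zero edge. If register $i$ was empty, it leaves by exit $0$. If register $i$ held $r>0$ units, it goes $r-1$ times around the two-edge cycle through $\beta_1$ and leaves by exit $1$.

One step of the machine is simulated by one *pass*, which begins at $v_0$ and performs

$$\mathrm{move}(0,0'),\ \mathrm{move}(0',0),\ \mathrm{move}(1,1'),\ \mathrm{move}(1',1),\ \dots,\ \mathrm{move}(d,d'),\ \mathrm{move}(d',d).$$

For $1\le i\le d$, the two exits of $\mathrm{move}(i,i')$ lead to separate copies of the rest of the pass. In all other subroutines the two exits are identified. After these subroutines the counters $q$ are unchanged, the primed registers are empty, the reservoir has gained $2d+2$ units, and the current vertex determines $\operatorname{sgn}q$.

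If $\delta(\operatorname{sgn}q)=\text{halt}$, a transfer $0\to0$ now leads to the unique sink. Otherwise a path of $d$ transfers leads back to $v_0$. The $i$th of them is $0\to i$, $i\to0$, or $0\to0$, according to whether counter $i$ is incremented, decremented, or left alone. At most $d$ units leave the reservoir, so no register becomes negative. Each pass takes exactly one zero edge for every register. The run is therefore 1-balanced, and it reaches the sink if and only if the machine halts.

Take $A$ and $z$ from (1) with $\Delta=1$ and $K=5$. The actions of the game are the edges together with $s$ and $h$. Its symmetric payoff matrix is given by

$$P_{ef}=A_{ef},\quad P_{es}=z_e,\quad P_{ss}=-5,\quad P_{sh}=0,\quad P_{hh}=13,$$

with $P_{eh}=5$ if $e$ enters the sink and $P_{eh}=0$ otherwise. Clearly $(h,h)$ is a strict equilibrium.

After the first round the edges have scores $z$. Suppose that the players have since followed the run to a vertex $v$. Because $\rho^0\ge0$, the score of $s$ is

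$$-5+\sum_f n_fz_f\ \le\ -5-5(\chi_v-\chi_{v_0})\cdot\chi_{v_0}\ \le\ 0 .$$

If $v$ is not the sink, then $h$ has score $0$, and by Lemma 1 the next edge of the run is the unique best response. If $v$ is the sink, then $h$ has score $5$ and every other action has score at most $2$. So $h$ is played. It then gains $13$ per round, while every other action gains at most $5$. This proves tie-freeness and the first claim.

Now suppose that the machine does not halt, so that $h$ is never played. At the start of pass $k$ the registers hold $(2d+2)k+O(1)$ units, all but $o(k)$ of them in the reservoir. The subroutines $\mathrm{move}(0,0')$ and $\mathrm{move}(0',0)$ occur only once in the flowchart. In pass $k$, each of the four edges on their two cycles is taken $(2d+2)k+o(k)$ times, and all other edges are taken $o(k)$ times. Pass $k$ lasts $O(k)$ rounds and is preceded by $\Theta(k^2)$ rounds. Hence the empirical frequencies converge to the uniform distribution on these four edges.

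On these edges $\zeta_e=0$, and the vectors $\partial_e$ and $\tau_e$ both sum to zero. Against the limit, every edge and $h$ therefore earn $0$, and $s$ earns $-1/2$. So the limit is an equilibrium.

Finally, $|\partial_e\cdot\partial_f|\le2$, and the parenthesis in (1) lies in $\{-1,0,1\}$. Thus $|A_{ef}|\le12$. If $\rho^0=0$, then also $|z_e|\le6$. Adding $12$ to all payoffs changes no best response and completes the proof. □

**Corollary 1.** *Consider tie-free learning sequences of symmetric common payoff games.*

1. *Given two equilibria with disjoint supports, and the promise that the sequence converges to one of them, it is undecidable which one is the limit. This holds for payoffs in $\{0,\dots,25\}$. With unrestricted payoffs, it holds for a fixed number of actions.*
2. *For every computable function $f$, there is a game with payoffs in $\{0,\dots,25\}$ and some number $n$ of actions in which FP converges to a strict equilibrium $(h,h)$, but does not play $h$ in the first $f(n)$ rounds.*

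*Proof.* The first statement follows from Theorem 1 and the two forms of the halting problem in Section 3. If the second failed for some $f$, halting from $0$ could be decided by running FP for $f(n)$ rounds. □

The players' long-run earnings are just as unpredictable. Since $A_{ee}\le-10$, they receive at most $2$ per round in the shifted game while the simulation lasts, and $25$ per round afterwards. The computation thus takes place during persistent miscoordination of the kind observed by Fudenberg and Kreps [13].

We have not optimized the constant $25$, but it cannot be lowered to $1$. With payoffs in $\{0,1\}$, a difference of scores changes by at most one per round, so a tie-free sequence is constant from round 2 on.

### 4.2 Dominance-Solvable Games and Symmetric Constant-Sum Games

In a dominance-solvable game the limit of FP can be found in polynomial time. Its time of arrival is much harder to find.

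**Theorem 2.** *Given a dominance-solvable game, an initial profile, and a number $T$ in binary, it is PSPACE-complete to decide whether the waiting time is at most $T$. Under any tie-breaking rule, it is PSPACE-hard even to distinguish a waiting time of at most $T$ from one greater than $T^2$. Both statements hold for symmetric common payoff games and for symmetric constant-sum games.*

The proof uses three lemmas. The first takes the $3\times3$ game from Theorem 1 of [9] and replaces its middle action by an entire game.

**Lemma 2.** *Let $A$ be a symmetric or skew-symmetric integer matrix, $z$ an integer vector, $\sigma$ an index, and $H$ a positive integer given in binary. Suppose that the greedy sequence of $(A,z)$ has no ties up to step $H$ or the first occurrence of $\sigma$, whichever is earlier. In polynomial time one can construct a dominance-solvable symmetric game, whose matrix has the same kind of symmetry as $A$, and an initial profile with the following property. The waiting time is $k+2$ if $\sigma$ first occurs at step $k\le H$, and exceeds $H$ otherwise.*

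*Proof.* Let $M$ be an integer exceeding all entries of $A$ and $z$ in absolute value, and let $B=2M(H+1)$. Put $\mu_\sigma=2B$, and $\mu_e=M$ for $e\ne\sigma$. Add two actions $s$ and $h$ as in Figure 1. In both games $h$ strictly dominates $s$, and once $s$ is removed it strictly dominates all other actions.

$$
\begin{array}{c|ccc}
 & s & f & h\\\hline
s & 0 & -z_f-2B & -B\\
e & z_e+2B & A_{ef} & -\mu_e\\
h & B & \mu_f & 0
\end{array}
\qquad\quad
\begin{array}{c|ccc}
 & s & f & h\\\hline
s & -4B & z_f-2B & -3B\\
e & z_e-2B & A_{ef} & \mu_e\\
h & -3B & \mu_f & 3B
\end{array}
$$

**Fig. 1.** Payoffs of the row player in Lemma 2, for skew-symmetric $A$ (left) and symmetric $A$ (right). Here $e$ and $f$ range over the indices of $A$.

Start with $(s,s)$, and measure scores relative to $2B$ on the left and to $-2B$ on the right. After $k\le H$ steps of the greedy sequence, the old actions have their greedy scores, which lie strictly between $-B/2$ and $B/2$. Action $s$ has score at most $-2B$. Action $h$ has score $-B+kM<-B/2$ if $\sigma$ has not been played, and at least $B$ immediately after $\sigma$ is first played. The claim follows by induction on $k$. □

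Next we need a convenient PSPACE-hard problem. A *program* is a list of instructions

$$q_i\leftarrow q_i\pm[q_j-q_k]_+\qquad(i,j,k\text{ distinct})$$

on variables $q_1,\dots,q_d$. The list is executed over and over, and each execution is called a pass. The following lemma combines the constructions of Lange, McKenzie, and Tapp [15] and Bennett [6].

**Lemma 3.** *Given a program and initial values for which all variables stay in $\{0,1\}$ forever, it is PSPACE-hard to decide whether $q_1=1$ at the end of some pass. If this happens, it happens within $2^d$ passes.*

*Proof.* Take a deterministic polynomial-space Turing machine that runs for at least two steps and has a unique accepting configuration, which has no successor. Join each configuration to its successor by an undirected edge. The component of the accepting configuration is a tree, and consists of the configurations that lead to acceptance.

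For adjacent $u,v$, let $F(u,v)=(v,w)$, where $w$ follows $u$ in the cyclic lexicographic order of the neighbors of $v$. Let $F$ fix all other bit strings of the same length. Then $F$ is a permutation, and circuits for $F$ and $F^{-1}$ can be built in polynomial time. On a tree, $F$ cycles through all directed edges. So the machine accepts if and only if the orbit of its first transition contains an edge into the accepting configuration.

On bits, $[x-y]_+$ equals $x\wedge\neg y$, which together with constants can express every circuit. Keep two variables at $0$ and $1$. A program can evaluate a circuit gate by gate into scratch variables, add the outputs to other variables or subtract them, and then clear the scratch variables by undoing the gates in reverse order. It can therefore perform

$$(x,0)\mapsto(x,F(x))\mapsto(0,F(x))\mapsto(F(x),F(x))\mapsto(F(x),0),$$

using $F^{-1}$ in the second step. Let $q_1$ indicate whether $x$ is an edge into the accepting configuration. It is maintained by subtracting this indicator at the start of a pass and adding the new one at the end. The last claim holds because there are only $2^d$ states. □

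The construction of Section 4.1 is not available for constant-sum games, where playing an action leaves its own score unchanged. We use a long Rock-Paper-Scissors cycle instead, and insert an optional action between any two consecutive ones. On $\mathbb R^{2d}$, define

$$\omega\big((q,p),(q',p')\big)=q\cdot p'-p\cdot q',\qquad S_a(\xi)=\xi+[\omega(a,\xi)]_+\,a .$$

**Lemma 4.** *Let $m\ge5$, and let $a_0,\dots,a_{m-1},\xi_0\in\mathbb Z^{2d}$, with the indices of the $a_j$ read modulo $m$. Put $\xi_{j+1}=S_{a_j}(\xi_j)$ and $r_j=[\omega(a_j,\xi_j)]_+$. For a positive integer $R$, put $\ell_j=R+6+\lfloor j/(m-2)\rfloor$. In polynomial time one can construct a skew-symmetric integer matrix on actions $c_j,g_j$ $(j\in\mathbb Z_m)$, and integer initial scores, with the following property. If $|\omega(a_i,\xi_j)|\le R$ for all $i$ and all $j\le J+1$, then the greedy sequence begins, without ties, with the blocks*

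$$\underbrace{c_j,\dots,c_j}_{\ell_j-r_j},\ \underbrace{g_j,\dots,g_j}_{2r_j},\ \underbrace{c_{j+1},\dots,c_{j+1}}_{\ell_j-r_j}\qquad(j=0,\dots,J).$$

*Proof.* Let $C$ be the skew-symmetric $m\times m$ matrix with $C\chi_j=\chi_{j+1}-\chi_{j-1}$. Assign to each action $\alpha$ a pair $(u_\alpha,a_\alpha)$, namely $(2\chi_j,0)$ to $c_j$ and $(\chi_j+\chi_{j+1},a_j)$ to $g_j$. Let

$$A_{\alpha\beta}=u_\alpha\cdot Cu_\beta+\omega(a_\alpha,a_\beta).$$

We represent scores in the form $u_\alpha\cdot w+2\omega(a_\alpha,\xi)$. Playing $\beta$ then adds $Cu_\beta$ to $w$ and $a_\beta/2$ to $\xi$.

Let $\theta=2/m$. Define $W^j\in\mathbb R^m$, with coordinates read modulo $m$, by

$$W^j_i=2i\theta-2\cdot\begin{cases}\ell_{j-1}&\text{if }i=j-1,\\0&\text{if }i=j,\\\ell_j&\text{if }i=j+1,\\\ell_{i-2}+\ell_{i-1}&\text{if }j+2\le i\le j+m-2.\end{cases}$$

We have

$$W^{j+1}=W^j+2\ell_j\,C(\chi_j+\chi_{j+1}).\tag{2}$$

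This is immediate in every coordinate except $j-1\equiv j+m-1$, where it follows from $2m\theta=4$ and $\ell_{i+m-2}=\ell_i+1$.

Take the initial scores given by $(W^0,\xi_0)$. Multiplying them and $A$ by $m$ makes everything integral and does not change the greedy sequence. We show that from $(W^j,\xi_j)$ the $j$th block is played. By (2), this block leads to $(W^{j+1},\xi_{j+1})$, so the lemma follows by induction.

First allow only the actions $c_j$, $g_j$, and $c_{j+1}$. Each of them raises $w_{j+1}-w_j$ by $2$ and preserves $\omega(a_j,\xi)$. Before each of the next $2\ell_j$ steps, we thus have $w_{j+1}-w_j=2(k+\theta)$, where $k$ runs from $-\ell_j$ to $\ell_j-1$. Relative to $w_j+w_{j+1}$, the three scores are

$$-2(k+\theta),\qquad 2\omega(a_j,\xi_j),\qquad 2(k+\theta).$$

Since $0<\theta<1$, the unique maximizer is $c_j$ for $k<-r_j$, it is $g_j$ for $-r_j\le k<r_j$, and it is $c_{j+1}$ for $k\ge r_j$. This is the claimed block.

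It remains to exclude the other actions. The largest of the three scores starts at $4j\theta$ or more, and it never decreases because $A$ has zero diagonal. During the block, each coordinate of $w$ moves monotonically from its value in $W^j$ to its value in $W^{j+1}$. Hence all coordinates are at most $2j\theta+4$, and those other than $j$ and $j+1$ are at most $2j\theta+4-2\ell_{j-1}$. Moreover, $\xi$ stays on the segment from $\xi_j$ to $\xi_{j+1}$. For any other action $\alpha$, the vector $u_\alpha$ is a sum of two unit vectors, at least one of which is neither $\chi_j$ nor $\chi_{j+1}$. As $\ell_{j-1}\ge R+5$, the score of $\alpha$ is at most

$$4j\theta+8-2\ell_{j-1}+2R\ \le\ 4j\theta-2 .\qquad\square$$

*Proof of Theorem 2.* For membership in PSPACE, find the equilibrium by iterated elimination and simulate $T$ rounds, storing only the counts.

For hardness, take a program with $L\ge1$ instructions as in Lemma 3. For each kind of symmetry we find a number $T_0$ with polynomially many bits, set $T=T_0+2$ and $H=T^2$, and construct $(A,z,\sigma)$ satisfying the hypothesis of Lemma 2. The index $\sigma$ will occur within $T_0$ steps if $q_1=1$ at the end of some pass, and will not occur within $H$ steps otherwise. Lemma 2 then gives the result, and no tie arises in the rounds that matter.

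*Common payoff games.* Build a flowchart with registers $0,\dots,d$, where register $i\ge1$ holds $q_i$. Register $0$ starts empty, has no branch vertex, and may become negative. A variable $q_i$ is read by a branch vertex whose zero edge is followed by a transfer $i\to0$. To execute an instruction, read $q_j$ and $q_k$, and if they are $1$ and $0$, make the transfer $0\to i$ or $i\to0$, according to the sign.

At the end of the list, read $q_1$. If it is zero, return to the start. The nonzero edge of this last branch leads to a sink, and we take it as $\sigma$. The first $H$ steps of the run are trivially $H$-balanced. So Lemma 1 applies with $\Delta=H$, and we can take $T_0=(5L+2)2^d$.

*Symmetric constant-sum games.* We express every instruction by maps $S_a$. Since $\omega(a,a)=0$, the composition $E_a=S_{-a}\circ S_a$ is the linear map $\xi\mapsto\xi+\omega(a,\xi)a$.

Suppose that $\omega(a,a')=1$. Then $E_a$ and $E_{a'}$ fix the $\omega$-orthogonal complement of the plane spanned by $a$ and $a'$. On this plane they act by the matrices

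$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\-1&1\end{pmatrix},$$

whose product has trace $1$ and determinant $1$, and hence order $6$. So $(E_{a'}\circ E_a)^6$ is the identity. It follows that $S_a^{-1}$ is a composition of $23$ maps $S_{\pm a}$ and $S_{\pm a'}$. If $a$ has an entry $\pm1$, we can choose $a'$ to be a signed unit vector.

Consider the instruction $q_i\leftarrow q_i\pm[\nu\cdot q]_+$, where $\nu=\chi_j-\chi_k$. The map $S_{(\pm\chi_i,-\nu)}$ sends $(q,0)$ to

$$\big(q\pm[\nu\cdot q]_+\chi_i,\ -[\nu\cdot q]_+\nu\big).$$

Since $\nu_i=0$, applying $S_{(0,-\nu)}^{-1}$ next resets the second component to $0$. Each instruction is thus executed by $24$ maps $S_a$.

Concatenate these maps for all instructions, and append $S_{(0,-\chi_1)}$. This gives $m=24L+1$ vectors. Let $\xi_0=(q,0)$ for the initial values $q$. For the last vector we have $\omega(a_{m-1},(q,0))=q_1$. The last map therefore does nothing if $q_1=0$, and $\sigma=g_{m-1}$ appears in its block exactly if $q_1=1$.

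Every $a_j$ has at most three nonzero entries, all $\pm1$, so $\|S_{a_j}(\xi)\|_\infty\le4\|\xi\|_\infty$. Between instructions, $\|\xi\|_\infty\le1$. Lemma 4 therefore applies with $R=3\cdot4^{24}$, up to and including the first block that contains $\sigma$, or to all blocks if there is none. If there is such a block, it is among the first $m2^d$. We can thus take $T_0=2m2^d(R+6+m2^d)$. □

The waiting time cannot be made uncomputable in these classes, or in any class where the empirical frequencies approach the set of equilibria. There some equilibrium action is always played eventually, and simulation finds the first one.

### 4.3 Alternating Play and Non-Degenerate $2\times n$ Games

In the sequences of Theorem 1, both players change their actions in the same round. Under alternating updates the wait can always be skipped in common payoff games. This is a simple consequence of the improvement principle of Monderer and Sela [18], which Berger [8] applied to alternating FP.

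**Proposition 1.** *Consider a common payoff game whose payoffs lie in $\{0,\dots,R\}$, where $R\ge1$, and take $r$ distinct values. Alternating FP plays a fixed pure equilibrium from round $2(R+1)^{r-1}$ on. This equilibrium, and all rounds in which the profile changes, can be computed in polynomial time.*

*Proof.* Suppose that $(i,j)$ is played in a round $t\ge2$, and that the row player next switches to $i'$. Ties are broken by a fixed order, so the score of $i'$ has strictly gained on that of $i$. This means that $P_{i'j}>P_{ij}$. In the same way, a switch of the column player strictly raises the payoff against the row just chosen. After round 2, the profile therefore changes at most $r-1$ times.

Let a profile that is not an equilibrium be played in rounds $t,\dots,t+k$. Some action then gains at least $1$ per round on the action its owner is playing, starting from a deficit of at most $R(t-1)$. Thus $k\le R(t-1)$, and the next change occurs by round $(R+1)t$. This gives the bound.

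While the profile is constant, all scores are affine functions of time, so the next change is found with one division per action. There are fewer than $mn$ changes, and all numbers have polynomially many bits. □

In the games of Theorem 1 with payoffs in $\{0,\dots,25\}$, alternating FP thus settles within $2\cdot26^{25}$ rounds, whatever the number of actions.

Finally, consider simultaneous FP in a non-degenerate $2\times n$ game, i.e., one in which no strategy has more pure best responses than the size of its support. Here the waiting time is computable in polynomial time. Equilibrium supports have size at most two, so the equilibrium actions can be listed. If none is used in round 1, then the row not used in that round is an equilibrium action. Until the wait ends, the row player therefore repeats the initial row, and from round 2 on the column player repeats the unique best response to it. Either this response is an equilibrium action, or one division yields the round in which the row player switches. Every long wait in this class thus has the same form as the example in Theorem 2 of [9].

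## 5 Conclusion

We asked whether the outcome of FP can be obtained without running it. For the waiting time in non-degenerate $2\times n$ games, and for alternating FP in common payoff games, it can. For the waiting time in dominance-solvable games, whether constant-sum or common payoff, there is no polynomial-time shortcut unless $\mathrm P=\mathrm{PSPACE}$. For the limit in common payoff games there is no algorithm at all, even though the players have identical interests and never face a tie.

Two questions remain. The games of Theorem 1 are degenerate, and we do not know whether the limit of FP is computable in non-degenerate common payoff games. We also do not know the least $R$ for which Corollary 1 holds with payoffs in $\{0,\dots,R\}$. Our results place it between $2$ and $25$.
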